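# Necessary and sufficient signal-to-noise ratios, up to a factor of two, for maximum likelihood estimators to attain the Cramér–Rao bound in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansions in inverse powers of the signal-to-noise ratio (SNR) suggest when a maximum likelihood estimator (MLE) can attain the Cramér–Rao lower bound (CRLB), but they cannot show that it does. For additive Gaussian noise we give a condition that is necessary and sufficient up to a factor of two in SNR. It covers every continuously differentiable waveform family with nonsingular Fisher matrix, searched over a compact convex region, and is a weighted sum of the noise-free likelihood over template banks. If some estimator has a small excess error $\varepsilon$ at SNR $\rho$, throughout the region enlarged by its error ellipsoids, the sum is $O(\varepsilon)$ at SNR $(1+\delta)\rho$. If the sum is small at SNR $\rho$, it bounds the excess error of the MLE at SNR $(2+\delta)\rho$, up to a constant and an edge term. The constants depend only on $\delta$ and the number of parameters, and the factor 2 in the second statement cannot be lowered. For signals of known amplitude whose phase is linear in the parameters, with a Gaussian window included in the likelihood, we prove analogous bounds with constants that do not depend on the number of parameters either. The criterion is then a truncated kurtosis plus one integral of the ambiguity function. The ordinary kurtosis condition is neither necessary nor sufficient.

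## I. Introduction

Forecasts of gravitational-wave measurement accuracy usually quote the inverse Fisher matrix [1]. Monte Carlo simulations of inspiral signals give much larger errors at moderate SNR [2, 3]. One would like to read off from the waveforms alone the SNR at which the forecast becomes correct.

Zanolin, Vitale and Makris [4] approached this question through the second-order term in the expansion of the MLE covariance. They proposed, as a necessary condition, that this term be small. For an arrival time, $\rho^2$ must then be much larger than the kurtosis of the signal spectrum. They also found that the required SNR rises steeply when more parameters are unknown, and that two orders do not reproduce the simulations. Vallisneri [5] gave a consistency test for the linearized waveform that leaves secondary maxima aside, and later a method for computing the sampling distribution of the MLE [6].

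The Barankin and Ziv–Zakai bounds [7, 8, 9] take side lobes into account, but bound the error only from below. The method of interval errors [10, 11] gives useful approximations, and thresholds have been derived for particular signals [12]. General likelihood theory [13, 14] gives sufficient conditions under regularity and identifiability hypotheses. We know of no earlier result that bounds the excess over the CRLB from above and below by the same quantity, at finite SNR and uniformly over waveform families.

We prove two such results. Theorem 1 treats arbitrary continuously differentiable waveforms with nonsingular Fisher matrix on a compact convex region. It implies a stable form of the classical fact that an efficient estimator, if one exists, is the MLE. Theorem 2 treats phases that are linear in the parameters, with a Gaussian window. Its constants are independent of the dimension, so it describes the joint dependence on spectrum, SNR and number of parameters discussed in [4]. We have not optimized the constants, and the theorems do not replace a simulation when a numerical error bar is wanted.

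The factor of two has a familiar origin, the gap between a packing argument and a union bound. For lattices it appears in the comparison between Voronoi cells and theta series in [15]. The proof of Theorem 2 bounds a Gaussian process at a data-dependent point by mutual information, an idea used in [16, 17].

Sections II and III state the bounds, and Section IV explains how they apply to inspirals. Sections V and VI discuss one and several unknown parameters, and Section VII concludes. The theorems are proved in the appendices.

## II. Bounds on the excess error for arbitrary waveforms

After whitening, the data are a finite vector
$$x=H(\theta)+n,\qquad H(\theta)=\rho\,h(\theta),$$
where $n$ is standard Gaussian. The map $h$ is $C^1$ on an open subset of $\mathbb R^D$. The derivative $J_\theta$ of $H$ is assumed injective, so the Fisher matrix $\Gamma_\theta=J_\theta^TJ_\theta$ is nonsingular. The MLE $\hat\theta$ minimizes $\|x-H(\cdot)\|$ over a compact convex set $\Theta$. Write
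$$|t|_\theta=\|J_\theta t\|,\qquad d(\theta,\theta')=\|H(\theta')-H(\theta)\|,\qquad J_\theta^+=\Gamma_\theta^{-1}J_\theta^T .$$

Equality holds in the CRLB at $\theta$ exactly when the estimator equals
$$L_\theta(x)=\theta+J_\theta^+\,(x-H(\theta)).$$
We therefore define the **excess error** of an estimator $T$ as
$$\Delta_\theta(T)=E_\theta|T-L_\theta|_\theta^2. \tag{2.1}$$
For unbiased $T$ this equals $\operatorname{tr}(\Gamma_\theta\operatorname{Cov}T)-D$. For any $T$, if $\Delta_\theta(T)\le\varepsilon$, the root mean square error of every linear combination of the parameters is within a factor $1\pm\sqrt\varepsilon$ of its CRLB. An estimator with values in $\Theta$ has excess error at least the edge term
$$e_\theta=E_\theta\min_{t\in\Theta}|t-L_\theta|^2_\theta ,$$
which decays like a Gaussian in the distance from $\theta$ to the boundary.

The disagreement between the linearizations at two points is
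$$A(\theta,\theta')=E_{\theta'}|L_{\theta'}-L_\theta|_\theta^2=\big|\theta'-\theta-J_\theta^+(H(\theta')-H(\theta))\big|_\theta^2+\big\|J_\theta(J_{\theta'}^+-J_\theta^+)\big\|_{\rm HS}^2 ,$$
where HS denotes the Hilbert–Schmidt norm. A *bank* is a finite set $\{\theta_i\}\subset\Theta$ with $|\theta_i-\theta_j|_{\theta_i}\ge1$ for all $i\ne j$. Our criterion is
$$\mathcal A(\rho)=\sup_{\theta\in\Theta}\ \sup_{\rm banks}\ \sum_iA(\theta,\theta_i)\,e^{-d(\theta,\theta_i)^2/2}. \tag{2.2}$$
It involves only the waveforms and their first derivatives. Let $\Theta^+$ be the union of the error ellipsoids $\{t:|t-\theta|_\theta\le1\}$ over $\theta\in\Theta$.

**Theorem 1.** *For $0<\delta\le1/10$ there are $c,C>0$, depending only on $\delta$ and $D$, such that the following hold.*

*(a) Suppose that at SNR $\rho$ the set $\Theta^+$ lies in the domain of $h$, and that some estimator satisfies $\Delta_\theta(T)\le\varepsilon\le c$ for all $\theta\in\Theta^+$. Then*
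$$\mathcal A((1+\delta)\rho)\le C\varepsilon .$$

*(b) If $\mathcal A(\rho)\le c$, then at SNR $(2+\delta)\rho$, for every $\theta\in\Theta$,*
$$\Delta_\theta(\hat\theta)\le C\mathcal A(\rho)+2e_\theta .$$

Apply (a) and then (b), with a smaller $\delta$. If any estimator satisfies the hypothesis of (a) at SNR $\rho$, then the MLE has excess error at most $C\varepsilon+2e_\theta$ at SNR $(2+\delta)\rho$. In this sense maximum likelihood never loses more than 6 dB in reaching the CRLB.

## III. Bounds for signals whose phase is linear in the parameters

Now let the whitened data in $N$ frequency bins be
$$x_j=\rho\sqrt{\nu_j}\,e^{i\varphi_j\cdot\theta}+n_j .$$
The weights $\nu_j>0$ sum to one, and the vectors $\varphi_j\in\mathbb R^D$ are arbitrary. The SNR $\rho\ge1$ is known. The real and imaginary parts of the $n_j$ are independent standard Gaussians.

This likelihood is almost periodic, so the search must be confined. We draw $\theta$ from a Gaussian window proportional to $e^{-\rho^2\theta^TB\theta/2}$, which may be arbitrarily wide. Let $l$ be the logarithm of the likelihood times the window, and let $\hat\theta$ maximize $l$. This is the MLE when the window is regarded as an earlier, coarse measurement. We allow two cases.

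* **Ordinary case.** The matrix $B$ is positive definite, and $\mathcal D=\mathbb R^D$.
* **Circular case.** The parameter $\theta^1$ is an overall phase, uniform modulo $2\pi$, so $\varphi_j^1=1$. It is referenced so that $\sum_j\nu_j\varphi^a_j=0$ for $a>1$. The first row and column of $B$ vanish, and the remaining block is positive definite. Here $\mathcal D=[-\pi,\pi]\times\mathbb R^{D-1}$.

Define
$$G=B+\sum_j\nu_j\varphi_j\varphi_j^T,\qquad q_j=\varphi_j^TG^{-1}\varphi_j,\qquad m(t)=t^TBt+2\sum_j\nu_j(1-\cos\varphi_j\cdot t).$$
The Fisher matrix, including the window, is $\Gamma=\rho^2G$. The function $m$ is the exact mismatch, and $t^TGt$ is its quadratic approximation. The number of parameters determined by the data rather than the window is
$$D_e=\sum_j\nu_jq_j=D-\operatorname{tr}G^{-1}B .$$
In the circular case we assume $D_e\ge3/2$.

As in (2.1), put
$$\Delta(T)=E\big|\Gamma^{1/2}\big(T-\theta-\Gamma^{-1}\nabla l(\theta)\big)\big|^2,$$
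averaged over the noise and the window. In the circular case the phase component is first reduced to $[-\pi,\pi]$. In the ordinary case, integration by parts gives $\Delta(T)=E|\Gamma^{1/2}(T-\theta)|^2-D$ for every estimator. Thus $\Delta$ is exactly the excess over the CRLB in its van Trees form [18].

The criterion is $\mathcal E=\kappa+F$, where
$$\kappa(\rho)=\sum_j\nu_j\frac{q_j^2}{\rho^2+q_j},\qquad F(\rho)=\sqrt{\det\frac{\rho^2G}{2\pi}}\int_{\mathcal D}\rho^2\,[t^TGt-m(t)]\,e^{-\rho^2m(t)/2}\,dt. \tag{3.1}$$

**Theorem 2.** *For $0<\delta\le1/10$ there is a constant $C$, depending on $\delta$ alone, such that the following hold for every model of this section.*

*(a) If an estimator has $\Delta(T)\le1$ at SNR $\rho$, then $\mathcal E((1+\delta)\rho)\le C\Delta(T)$.*

*(b) If $\kappa(\rho)\le1$, then at SNR $(2+\delta)\rho$ we have $\Delta(\hat\theta)\le C\mathcal E(\rho)$.*

For the first term of $\mathcal E$ there is an inequality of Bhattacharyya type [19] with explicit constants.

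**Theorem 3.** *In the ordinary case every estimator satisfies*
$$E(T-\theta)(T-\theta)^T\ \succeq\ \Gamma^{-1}+\frac1{\rho^2}G^{-1}\Big[\sum_j\frac{\nu_jq_j}{\rho^2+q_j}\varphi_j\varphi_j^T\Big]G^{-1}, \tag{3.2}$$
*and $\Delta(T)\ge\kappa(\rho)$. In the circular case, (3.2) holds for the block of nonperiodic parameters, and $\Delta(T)\ge\kappa(\rho)/6$.*

## IV. Inspiral waveforms

The waveform of [4] is proportional to $f^{-7/6}e^{i\psi(f)}$, with $\psi$ the 3.5 post-Newtonian (PN) phase. On a fixed frequency band it is smooth in the arrival time, phase, chirp mass and mass ratio. Theorem 1 therefore applies on compact convex regions where the Fisher matrix is nonsingular. In that theorem the phase ranges over an interval, and its error is not reduced modulo $2\pi$.

Section III applies with
$$\nu_j\propto f_j^{-7/3}/S_h(f_j),\qquad \varphi_j=(1,\ 2\pi f_j,\ f_j^{-5/3},\ f_j^{-1},\dots),$$
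where $S_h$ is the noise spectrum and all components but the first are then centered. This form is exact through 1PN order in chirp-time coordinates. It is also exact at any order when the PN coefficients are fitted independently.

## V. One dimensional parameter space

For an arrival time, $\varphi_j=2\pi f_j$. When the window is wide, $\sum_j\nu_jq_j^2$ is the kurtosis $\langle f^4\rangle/\langle f^2\rangle^2$ of [4]. For a fixed model and $\rho\to\infty$, Laplace's method gives
$$\kappa\sim\rho^{-2}\sum_j\nu_jq_j^2,\qquad F\sim\kappa/4 .$$
The kurtosis is therefore the high-SNR limit of the criterion. At finite SNR it can mislead in both directions.

**Example 1: the kurtosis condition is not sufficient, and the factor 2 is sharp.** Take $N=D=1$, $\varphi_1=1$ and $B=\beta$, in the ordinary case. For Theorem 1 take $h(\theta)=(\sqrt\beta\,\theta,\cos\theta,\sin\theta)$ and $\Theta=[-10,10]$. Fix $\lambda>1/2$ and $y\in(\lambda^{-2},4)$. Let $\rho\to\infty$ with $\pi^2\beta\rho^2=y\log\rho$.

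Parameters $2\pi$ apart give signals at distance $d=(4y\log\rho)^{1/2}$. Let $\Phi$ be the normal distribution function. By the two-point testing bound [8], any estimator errs by at least $\pi$ with probability at least
$$\Phi(-d/2)=\rho^{-y/2+o(1)}.$$
This holds on average over the window in Section III, and at one of the points $0,2\pi$ in Section II. The excess error is thus at least $\rho^{2-y/2+o(1)}$, which diverges. The edge terms at $0$ and $2\pi$ tend to zero.

Now evaluate the criteria at SNR $\lambda\rho$ with the same $\beta$. Here
$$A(\theta,\theta+t)=\frac{\lambda^2\rho^2(t-\sin t)^2+2(1-\cos t)}{1+\beta}.$$
In both (2.2) and (3.1), the range $|t|\le\pi$ contributes $O(\rho^{-2})$. For $j\neq0$, the range $|t-2\pi j|\le\pi$ contributes at most $Cj^2\rho^{2-(2\lambda^2y-o(1))j^2}$. Since $\lambda^2y>1$, both $\mathcal A(\lambda\rho)$ and $\mathcal E(\lambda\rho)$ tend to zero.

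Hence $2+\delta$ cannot be replaced by a number below 2 in either theorem. The kurtosis in this example tends to 1. Each coefficient of the expansions in [4] also stays bounded, so no fixed number of orders detects the failure.

**Example 2: the kurtosis condition is not necessary.** Start from an ordinary model with $D=1$ and $\mathcal E(\rho)$ as small as desired. Add a bin with $\varphi=w$ and weight $w^{-3}$, renormalize, and let $w\to\infty$ at fixed $\rho$. The kurtosis diverges. However, $G$ and $\kappa$ tend to their old values, and so does $F$ by dominated convergence. By Theorem 2(b), the excess error at SNR $(2+\delta)\rho$ remains small.

## VI. Full parameter space

With several parameters, $\sum_j\nu_jq_j^2$ is a multivariate kurtosis of the kind introduced by Mardia [20]. Since
$$q_j=\max_t\frac{(\varphi_j\cdot t)^2}{t^TGt},$$
freeing a further parameter can only increase each $q_j$, and hence $\kappa$. Jensen's inequality gives
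$$\kappa(\rho)\ge\frac{D_e^2}{\rho^2+D_e}.$$
By Theorem 3, in the ordinary case, an excess error of at most $\varepsilon$ requires
$$\rho^2\ge D_e^2/\varepsilon-D_e$$
for every spectrum and every estimator. In the circular case, replace $\varepsilon$ by $6\varepsilon$. For linear phases this is a rigorous version of the growth with dimension observed in [4]. Theorem 2 shows that every further obstruction, however many parameters there are, is recorded by the integral $F$.

## VII. Conclusions

In the Gaussian models considered here, the noise-free likelihood determines the SNR at which the CRLB is attained to within a factor of two. This holds both for the best estimator and for the MLE. It also bounds the size of the excess error, with dimension-free constants when the phase is linear in the parameters. Non-Gaussian noise, singular Fisher matrices and the best dependence on $D$ in Theorem 1 are not treated.

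## Appendix A: Derivation of the bounds for arbitrary waveforms

Both appendices use two standard facts [21].

* **(SF)** Sudakov–Fernique: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.
* **(BT)** Borell–TIS: the supremum of a centered Gaussian process with variances at most $s^2$ exceeds its mean by $z$ with probability at most $e^{-z^2/2s^2}$.

In this appendix, constants may depend on $D$ and $\delta$.

### 1. Preliminary estimates

A Gaussian vector $W$ in $\mathbb R^D$, with any mean, satisfies
$$P\big(|W|^2<\alpha^2E|W|^2\big)\le C\alpha. \tag{A1}$$
To see this, bound the density of the coordinate with the largest second moment. Also, writing $t=J_{\theta'}^+J_{\theta'}t$ gives
$$|t|_\theta\le\big(1+\sqrt{A(\theta,\theta')}\big)\,|t|_{\theta'} . \tag{A2}$$

**Lemma.** *Suppose that $A(\theta,\theta')\le\eta^2$ for all $\theta,\theta'$ in a set $S$ with $d(\theta,\theta')\le1$, where $\eta>0$ is small enough. If the segment $[\theta,\theta']$ lies in $S$ and $r=|\theta'-\theta|_\theta\le\eta^{-1/2}$, then*
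$$\|(J_{\theta'}-J_\theta)t\|\le C\eta(1+r)|t|_\theta\le\tfrac14|t|_\theta\qquad\text{for all }t .$$

*Proof.* First take a pair with $d\le1$, in coordinates where $J_\theta$ is an isometry. The matrix $U=J_{\theta'}^+$ is within $\eta$ of $J_\theta^T$. Hence $J_{\theta'}=U^T(UU^T)^{-1}$ is within $C\eta$ of $J_\theta$.

For the general case, divide the segment into $\lceil2r\rceil$ equal pieces. As long as the derivative stays within 1 of $J_\theta$, each piece has an image of diameter at most 1. By induction, the deviation on the $j$th piece is then at most $(1+C\eta)^j-1$. This is at most $C'\eta(1+r)\le1/4$, so by continuity the deviation never reaches 1. ∎

### 2. Proof of Theorem 1(a)

We may assume $\varepsilon>0$. Take $\theta,\theta'\in\Theta^+$ with $d\le1$, and write $A=A(\theta,\theta')$. Cauchy–Schwarz gives $P_{\theta'}(E)\le(e\,P_\theta(E))^{1/2}$ for every event $E$. By Markov's inequality and (A1), there are constants $M,\alpha$ such that
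$$|T-L_\theta|_\theta\le M\sqrt\varepsilon,\qquad |T-L_{\theta'}|_{\theta'}\le M\sqrt\varepsilon,\qquad |L_{\theta'}-L_\theta|_\theta\ge\alpha\sqrt A$$
hold together with positive $P_{\theta'}$ probability. By (A2), $\alpha\sqrt A\le M\sqrt\varepsilon\,(2+\sqrt A)$. For small $\varepsilon$ this gives $A\le C\varepsilon$. The lemma therefore applies to $S=\Theta^+$.

Fix $\theta\in\Theta$ and a bank for SNR $(1+\delta)\rho$. At SNR $\rho$ its separations exceed $0.9$. Write $A_i=A(\theta,\theta_i)$ and $d_i=d(\theta,\theta_i)$, both at SNR $\rho$. Let $E_i$ be the event
$$|L_{\theta_i}-\theta_i|_{\theta_i}\le\tfrac18,\qquad|T-L_{\theta_i}|_{\theta_i}\le M\sqrt\varepsilon,\qquad|L_{\theta_i}-L_\theta|_\theta\ge\alpha\sqrt{A_i}.$$
Under $P_{\theta_i}$ the first condition has a probability $2p>0$ that depends only on $D$. Adjust $M$ and $\alpha$ so that $P_{\theta_i}(E_i)\ge p$. Then take $c$ so small that $M\sqrt\varepsilon\le\min(1/8,\alpha/2)$.

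The events $E_i$ are disjoint. On $E_i$ we have $|T-\theta_i|_{\theta_i}\le1/4$. On $E_i\cap E_j$, the lemma compares the norms at $\theta_i$ and $\theta_j$ with the norm at $T$, and gives
$$|\theta_i-\theta_j|_{\theta_i}\le\tfrac14+\tfrac53\cdot\tfrac14<0.9 .$$
This forces $i=j$.

By (A2), on $E_i$,
$$|T-L_\theta|_\theta\ge\alpha\sqrt{A_i}-M\sqrt\varepsilon\,(1+\sqrt{A_i}),$$
so $A_i\le C(|T-L_\theta|_\theta^2+\varepsilon)$ there. Disjointness now yields $\sum_iA_iP_\theta(E_i)\le C\varepsilon$. The Neyman–Pearson lemma gives
$$P_\theta(E_i)\ge\Phi(\Phi^{-1}(p)-d_i)\ge c\,e^{-(1+\delta)^2d_i^2/2}.$$
Raising the SNR by the factor $1+\delta$ multiplies $A_i$ by at most $(1+\delta)^2$. This proves (a). ∎

### 3. Proof of Theorem 1(b)

Put $\sigma=2+\delta$. We keep $H$, $d$ and the norms at SNR $\rho$, and write the data as $x=H(\theta)+n/\sigma$. Choose coordinates in which $\theta=0$ and $J=J_\theta$ is an isometry. Then $L_\theta=Z:=J^Tn/\sigma$. The component $n^\perp$ of $n$ orthogonal to the range of $J$ is independent of $Z$.

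Banks with one element show that the lemma holds on $\Theta$ for any small $\eta>0$ with $\eta^2\ge2\mathcal A(\rho)$. Put $R=\eta^{-1/2}$. Let $\Pi$ be the projection of $Z$ onto $\Theta$, and let $s=\hat\theta-\Pi$. Both $|\Pi|$ and $|Z-\Pi|$ are at most $|Z|$. Since $\Delta_\theta(\hat\theta)\le2\sigma^2E|s|^2+2e_\theta$, it suffices to prove $E|s|^2\le C\eta^2$.

*Small errors.* Suppose that $|\hat\theta|\le R$ and $|Z|\le R$. On $U=\Theta\cap\{|t|\le R\}$, the remainder $r(t)=H(t)-H(0)-Jt$ satisfies
$$\|r(t)-r(t')\|\le\min\{C\eta(1+|t|+|t'|),\tfrac14\}\,|t-t'| .$$
Let $e=H(\hat\theta)-H(\Pi)$, so that $\frac34|s|\le\|e\|\le\frac54|s|$. Because $\hat\theta$ fits the data at least as well as $\Pi$,
$$\tfrac12\|e\|^2\le\langle J(Z-\Pi)-r(\Pi)+n^\perp/\sigma,\ e\rangle .$$
Convexity gives $(Z-\Pi)\cdot s\le0$. With $W(z)=\langle n^\perp,r(\Pi+z)-r(\Pi)\rangle/\sigma$, we obtain
$$\tfrac9{32}|s|^2\le C\eta|Z|\,(1+|Z|+|s|)\,|s|+W(s).$$
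Since $\eta|Z|\le\sqrt\eta$ is small, it follows that
$$\tfrac18|s|^2\le C\eta^2(1+|Z|)^4+\sup_{z\in U-\Pi}\big[W(z)-\tfrac18|z|^2\big].$$

Condition on $Z$, and note that
$$\big|(1+|z|)z-(1+|z'|)z'\big|\ge\big(1+\tfrac12|z|+\tfrac12|z'|\big)|z-z'| .$$
The increments of $W$ are therefore dominated by those of $k(1+|z|)\,Y\cdot z$, where $Y$ is standard Gaussian in $\mathbb R^D$ and $k=C\eta(1+|Z|)$. By (SF), the expected supremum is at most
$$E\big[4k^2|Y|^2+4R^2(k|Y|-\tfrac1{16})_+\big]\le Ck^2+CR^2k^4 .$$
Averaging over $Z$ shows that this case contributes at most $C\eta^2$.

*Large errors.* Otherwise
$$|s|^2\le4|Z|^2\mathbf 1_{|Z|>R}+4|\hat\theta|^2\mathbf 1_{|\hat\theta|>R}.$$
The first term has mean at most $CR^{-4}=C\eta^2$.

For the second, partition $\Theta\cap\{|t|\ge R\}$ as follows. Choose a remaining point $\theta_i$ of largest norm, and remove the cell of remaining points with $|t-\theta_i|_{\theta_i}<2$. This terminates by compactness. By the lemma, the points $\theta_i$ form a bank. On cell $i$ we have $|t|\le|\theta_i|\le d_i+\sqrt{A_i}$ and $|d(0,t)-d_i|\le3$.

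If $\hat\theta$ lies in cell $i$, the supremum of $\langle n,H(t)-H(0)\rangle$ over the cell is at least $\sigma(d_i-3)_+^2/2$. By the lemma and (SF), this supremum has mean at most $3\sqrt D$. Hence (BT) gives
$$P(\hat\theta\in\text{cell }i)\le Ce^{-\sigma^2d_i^2/8+Cd_i}\le\frac{C}{1+d_i^2}\,e^{-d_i^2/2}.$$

If $A_i>1/4$, then $|\theta_i|^2\le CA_i(1+d_i^2)$. These cells contribute at most $C\mathcal A(\rho)$.

If $A_i\le1/4$, the singular values of $J_{\theta_i}$ are at most 2. These points are therefore $1/2$-separated in the Euclidean norm, and they satisfy $d_i\ge|\theta_i|-1/2$. They contribute at most
$$C\sum_i|\theta_i|^2e^{-(|\theta_i|-1/2)^2/2}\le CR^{-4}=C\eta^2 .\qquad∎$$

## Appendix B: Derivation of the dimension-free bounds

Constants now depend at most on $\delta$. We use two further published results.

* **(T)** Talagrand [22]: if $Q$ has relative entropy $S$ with respect to the standard Gaussian law $\gamma$, their quadratic Wasserstein distance is at most $\sqrt{2S}$. In particular, the mean and the $L^2$ norm of a 1-Lipschitz function change by at most $\sqrt{2S}$ between $\gamma$ and $Q$.
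* **(I)** Let $y=s+Y$, where $s$ is square integrable and $Y\sim N(0,\sigma^2\mathbb 1)$ is independent of $s$. The I-MMSE identity [23] and monotonicity of the minimum mean square error give
$$E|s-E[s|y]|^2\le2\sigma^2I(s;y)\le E|s|^2 .$$

### 1. Normalization

Let $\rho$ be the SNR of the data, and use coordinates in which $\Gamma=\mathbb 1$. Put $k_j=\Gamma^{-1/2}\varphi_j$, $K_j=|k_j|^2$ and $\mu_j=\rho^2\nu_j$. Write $B$ for $G^{-1/2}BG^{-1/2}$. Then
$$B+\sum\mu_jk_jk_j^T=\mathbb 1,\qquad\kappa=\sum\frac{\mu_jK_j^2}{1+K_j}\ge\frac12\sum\mu_j\min(K_j,K_j^2).$$
The case $\kappa=0$ is trivial and is excluded.

In $\operatorname{range}(B)\oplus\mathbb C^N$, with its real inner product, let
$$H(u)=(B^{1/2}u,\ \sqrt{\mu_j}e^{ik_j\cdot u}),\qquad v(u)=H(u)-H(0),\qquad d(u)=\|v(u)\| .$$
Then $\|H(u'+u)-H(u')\|=d(u)$, and the derivative $J(u)$ of $H$ is an isometry. Write $J=J(0)$, and let $P$ and $P^\perp$ project onto its range and the orthogonal complement.

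The vector $n=(-B^{1/2}\theta,\ e^{-ik_j\cdot\theta}n_j)$ is standard Gaussian, and
$$\ell(u):=l(\theta+u)-l(\theta)=\langle n,v(u)\rangle-\tfrac12d(u)^2 .$$
The score $Z=J^Tn$ is independent of $n^\perp=P^\perp n$. Define
$$g(u)=\tfrac12\nabla d^2=Bu+\sum\mu_jk_j\sin(k_j\cdot u)=J^Tv(u)=J(u)^Tv(u),$$
$$Q(u)=\nabla g=J^TJ(u),\qquad a=|g|^2,\qquad b=d^2-a=\|P^\perp v\|^2,$$
$$\psi(u)=|u|^2-d(u)^2,\qquad\tau(u)=D-\operatorname{tr}Q=\sum\mu_jK_j(1-\cos k_j\cdot u)=\tfrac12\|J(u)-J\|_{\rm HS}^2 .$$
The matrix $Q$ is symmetric, with norm at most 1.

For $\epsilon>0$ and $Y\sim N(0,\sigma^2\mathbb 1)$ with $\sigma\le3$, we have
$$|u-g|^2+b=\|v(u)-Ju\|^2\le C\psi(u),\qquad\psi(u+u')\le C\psi(u)+C\psi(u'), \tag{B1}$$
$$\tau(u+u')\le2\tau(u)+2\tau(u'),\qquad\tau\le\epsilon b+C_\epsilon\kappa, \tag{B2}$$
$$E\psi(Y)+E\tau(Y)\le C\kappa,\qquad E\,d(u+Y)^2\le d(u)^2+\sigma^2D. \tag{B3}$$
Indeed, $\psi(u)=\sum\mu_jf(k_j\cdot u)$ with $f(z)=z^2-2+2\cos z$. Both $f(z)$ and $|e^{iz}-1-iz|^2$ are comparable to $\min(z^2,z^4)$. Together with $\|Q\|\le1$, this gives (B1) and (B3). The real parts of the $\mathbb C^N$ components are orthogonal to the range of $J$, so $b\ge\sum\mu_j(1-\cos k_j\cdot u)^2$. Splitting $\tau$ at $K_j=1$ then gives $\tau\le\sqrt{2\kappa b}+4\kappa$, which implies the second part of (B2). The first part is the triangle inequality.

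In the circular case, let $[u]$ be $u$ with its phase component reduced to $[-\pi\rho,\pi\rho]$. In the ordinary case let $[u]=u$. We write $\mathcal D$ for the set of reduced points. The function $\tilde\psi(u)=\psi([u])$ is the minimum of $\psi$ over all representatives of $u$. It is even, periodic and locally Lipschitz, and it satisfies the second inequality in (B1).

### 2. Proof of Theorem 3

Assume $\Delta(T)<\infty$, and put $s=[T-\theta-Z]$. Let $e$ be a unit vector, orthogonal to the phase axis in the circular case. At fixed data, regard
$$r_j+ir_j'=x_je^{-ik_j\cdot\theta}-\sqrt{\mu_j}$$
as a function of $\theta$. Direct differentiation gives
$$\nabla r_j=k_jr'_j,\qquad Z=-B\theta+\sum\sqrt{\mu_j}k_jr_j',\qquad\nabla(e\cdot s)=\sum\sqrt{\mu_j}(e\cdot k_j)k_jr_j .$$
Set
$$V=\sum\frac{\sqrt{\mu_j}(e\cdot k_j)k_jr_j}{1+K_j},\qquad U=\operatorname{div}V+V\cdot Z,\qquad\kappa_e=\sum\frac{\mu_j(e\cdot k_j)^2K_j}{1+K_j}.$$
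Integration by parts against the posterior density gives
$$E[(e\cdot s)U]=-E[V\cdot\nabla(e\cdot s)]=-\kappa_e .$$
The vector $V$ is centered and independent of $(Z,\operatorname{div}V)$. Hence
$$EU^2=\sum\frac{\mu_j(e\cdot k_j)^2(K_j^2+K_j)}{(1+K_j)^2}=\kappa_e ,$$
and Cauchy–Schwarz yields $E(e\cdot s)^2\ge\kappa_e$. Another integration by parts gives
$$E\big(e\cdot(T-\theta)\big)^2=1+E(e\cdot s)^2. \tag{B4}$$
This proves (3.2). Summing over a basis proves $\Delta\ge\kappa$ in the ordinary case.

In the circular case $k_j^1=1/\rho$, and summing over the other axes gives
$$\Delta\ge\kappa':=\sum\mu_j(K_j-\rho^{-2})\frac{K_j}{1+K_j}.$$
Since $K_j\ge\rho^{-2}$ and $\sum\mu_j=\rho^2$, we have $\kappa-\kappa'\le\kappa'+\rho^{-2}$. Also $\kappa'\ge(D_e-1)/(\rho^2+1)\ge1/(4\rho^2)$. Thus $\kappa\le6\kappa'$. ∎

### 3. Proof of Theorem 2(a)

Let $\xi=T-\theta$ and $s=[\xi-Z]$. Then $E|s|^2=\Delta\le1$, and $\kappa\le6\Delta$ by Theorem 3. Put $\gamma_D=(2\pi)^{-D/2}$.

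*Step 1: a lower bound on the density of the error.* If $\pi(\cdot|x)$ is the posterior density, the density of $[\xi]$ is $p(t)=E\,\pi(T-t|x)$. Jensen's inequality gives
$$\log p(t)\ge E\log\pi(\theta|x)+E\,\ell(Z-t+s).$$
Compare the posterior with the subprobability density $\gamma_De^{-|[T-\theta]|^2/2}$. By (B4), $E|[\xi]|^2\le D+C$, and so
$$E\log\pi(\theta|x)\ge\log\gamma_D-D/2-C .$$
Write $u_*=Z-t$ and $\ell(u)=M(u)+\langle n^\perp,v(u)\rangle$, where $M(u)=Z\cdot g(u)-d(u)^2/2$. We bound $E\ell(u_*+s)$ in three parts.

First, Gaussian integration by parts, (B2) and (B3) give
$$E\ell(u_*)=E\operatorname{tr}Q(u_*)-\tfrac12Ed(u_*)^2\ge\tfrac12D-\tfrac12d(t)^2-2\tau(t)-C .$$

Second,
$$\nabla M(u)+g(u-Z)=\sum\mu_jk_j\operatorname{Im}\big[e^{ik_j\cdot u}(e^{-ik_j\cdot Z}-1+ik_j\cdot Z)\big].$$
This vector has norm at most $C\sqrt{\psi(Z)}$, because $\sum\mu_jk_jk_j^T\preceq\mathbb 1$. Since $g$ is odd and 1-Lipschitz,
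$$M(u_*+s)-M(u_*)\ge g(t)\cdot s-C|s|\sqrt{\psi(Z)}-\tfrac12|s|^2 .$$
The right side has mean at least $g(t)\cdot Es-C$.

Third, condition on $Z$ and let $W(z)=-\langle n^\perp,H(u_*+z)-H(u_*)\rangle$. Subtracting $Jz$ inside the inner product changes nothing. On $|z|\le r$, the increment variances of $W$ are therefore at most
$$\sum\mu_j\omega_j^2\,(k_j\cdot(z-z'))^2,\qquad\omega_j=|e^{ik_j\cdot u_*}-1|+\min(2,r\sqrt{K_j}).$$
For $r\ge1$, comparison with a linear process by (SF) shows that $W_r=\sup_{|z|\le r}W(z)$ satisfies
$$E[W_r|Z]\le r\Big(\sum\mu_jK_j\omega_j^2\Big)^{1/2}\le r\sqrt{2\tau(u_*)}+Cr^2\sqrt\kappa\le\tau(u_*)+Cr^2 .$$
As $\operatorname{Var}W(z)\le|z|^2$, (BT) gives $E(W_r-E[W_r|Z]-r^2)_+\le e^{-r^2/2}$. These bounds are summable over $r=1,2,4,\dots$. Using the least such $r\ge|s|$, we find $EW(s)\le2\tau(t)+C$.

Adding the three parts,
$$\log p(t)\ge\log\gamma_D-\tfrac12d(t)^2-4\tau(t)+g(t)\cdot Es-C .$$
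The term $g(t)\cdot Es$ is nonnegative for one of $\pm t$. By (B2), for each $\epsilon>0$,
$$p(t)+p(-t)\ge c_\epsilon\gamma_D\,e^{-[a(t)+(1+\epsilon)b(t)]/2}.$$
Define
$$\Psi(\alpha,\beta)=\alpha^{D/2}\gamma_D\int_{\mathcal D}\psi\,\omega\,du,\qquad\omega=e^{-(\alpha a+\beta b)/2}.$$
Since $\tilde\psi(\xi)\le C\psi(Z)+C|s|^2$, we have proved
$$\Psi(1,1+\epsilon)\le C_\epsilon E\tilde\psi(\xi)\le C_\epsilon\Delta. \tag{B5}$$

*Step 2: raising the SNR without losing a factor $\alpha^{D/2}$.* Let $b_1=g\cdot(\mathbb 1-Q)g=\frac12\|J(u)g-Jg\|^2$. Both $J(u)g$ and $Jg$ are orthogonal projections of $v(u)$, each at distance $\sqrt b$ from it. Hence $0\le b_1\le2b$. Differentiation gives
$$g\cdot\nabla a=2(a-b_1),\qquad g\cdot\nabla b=2b_1 .$$
Moreover $u\cdot(u-g)\ge0$, because $z(z-\sin z)\ge0$. By (B1),
$$-g\cdot\nabla\psi=2|u-g|^2-2u\cdot(u-g)\le C\psi .$$

The vector field $\tilde\psi\omega g$ decays like a Gaussian in the nonperiodic directions, so its divergence integrates to zero. This says
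$$\int_{\mathcal D}(D-\alpha a)\psi\omega=\int_{\mathcal D}\big[\tau\psi+(\beta-\alpha)b_1\psi-g\cdot\nabla\psi\big]\omega .$$
Choose $\epsilon$ by $1+2\epsilon=(1+\delta)^2$, so that $\epsilon<1/8$. Follow the path $\beta=1+\epsilon+(\alpha-1)/2$ for $1\le\alpha\le1+2\epsilon$. Along it $0\le\beta-\alpha\le\epsilon$, and
$$\frac{d\Psi}{d\alpha}\le\alpha^{D/2}\gamma_D\int_{\mathcal D}\Big[\frac{C+\tau+2\epsilon b}{2}-\frac b4\Big]\psi\omega\le C\Psi ,$$
where we used $\tau\le b/4+C\kappa$. At the end of the path $\alpha=\beta=(1+\delta)^2$, and $F((1+\delta)\rho)=\alpha\Psi(\alpha,\alpha)$. By (B5) this is at most $C\Delta$. Finally, $\kappa((1+\delta)\rho)\le\kappa(\rho)\le6\Delta$. ∎

### 4. Proof of Theorem 2(b)

Put $\sigma=2+\delta$. In the present notation the data have SNR $\rho$, we know that $\kappa=\kappa(\rho)\le\kappa(\rho/\sigma)\le1$, and we must prove $\Delta(\hat\theta)\le C\mathcal E(\rho/\sigma)$. A small $\epsilon>0$ will be fixed in Step 1. Until then, $C$ denotes absolute constants.

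Let $u_0=u_0(Z)$ be a measurable minimizer in
$$\chi(Z)^2=\min_u\big\{|Z-u|^2+\epsilon^{-2}\|v(u)-Ju\|^2\big\}.$$
The function $\chi$ is the distance from $(Z,0)$ to a fixed set, so it is 1-Lipschitz. Taking $u=Z$ shows that $E\chi^2\le C_\epsilon\kappa$.

Put $\xi=\hat\theta-\theta$, $s=[\xi-u_0]$ and $e=H(\xi)-H(u_0)$. Then $\|e\|=d(s)$. All moments of $s$ are finite, since $d(\xi)\le2\|n\|$. The inequality $\ell(\xi)\ge\ell(u_0)$ gives
$$\tfrac12d(s)^2\le\langle n-v(u_0),e\rangle\le\langle n^\perp,e\rangle+\chi\|Pe\|+\epsilon\chi\|e\|. \tag{B6}$$

Let $\Omega$ be any event of positive probability in the original experiment, and put $\Lambda=\log(1/\Pr\Omega)$. Write $E'$ for expectation given $\Omega$. Take an independent $Y\sim N(0,\sigma^2\mathbb 1)$, put $y=s+Y$, and let $I=I(s;y)$ under the conditioned law.

*Step 1: a large mismatch requires information or a rare event.* We show that, for some $\vartheta\in(0,1)$ depending only on $\delta$,
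$$\frac{E'd(s)^2}{2\sigma^2}\le\vartheta(I+\Lambda)+C_\delta\kappa. \tag{B7}$$

Let $S_1$ be the relative entropy of the conditioned law of $Z$ with respect to its Gaussian law. Let $S_2$ be the mean relative entropy of the conditioned law of $n^\perp$ given $(Z,y)$, again with respect to its Gaussian law. The conditioned law of $n$ has relative entropy at most $\Lambda$. Also $I(n^\perp;y|Z)\le I(n;y)\le I$ by data processing. The chain rule therefore gives
$$S_1+S_2\le S:=I+\Lambda .$$
Put $X_1^2=E'\|Pe\|^2$, $X_2^2=E'\|P^\perp e\|^2$ and $X^2=X_1^2+X_2^2=E'd(s)^2$. By (T),
$$\bar\chi:=(E'\chi^2)^{1/2}\le\sqrt{2S_1}+C_\epsilon\sqrt\kappa. \tag{B8}$$

To treat the noise term in (B6), define
$$\tilde e=P^\perp\big(H(u_0+y)-H(u_0)\big),\qquad\zeta(u)=\langle n^\perp,H(u)-E_YH(u+Y)\rangle .$$
Then $E'\langle n^\perp,e\rangle=E'\langle n^\perp,\tilde e\rangle+E'\zeta(\xi)$.

For the first term, note that
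$$\|\tilde e-P^\perp e\|\le\|v(Y)-JY\|+\|(J(\xi)-J)Y\| .$$
The mean square of the right side over $Y$ is at most $C\kappa+C\tau(\xi)$. By (B2) and $b(u_0)\le\chi^2$,
$$\tau(\xi)\le\epsilon^2\big(\chi^2+d(s)^2\big)+C_\epsilon\kappa .$$
Since $\tilde e$ is a function of $(Z,y)$, we may apply (T) conditionally on $(Z,y)$. With Cauchy–Schwarz this gives
$$E'\langle n^\perp,\tilde e\rangle\le\sqrt{2S_2}\,\big[X_2+C\epsilon(X+\bar\chi)+C_\epsilon\sqrt\kappa\big]. \tag{B9}$$

For the second term, put $M_j=1-e^{-\sigma^2K_j/2}$. The nonzero components of $H(u)-E_YH(u+Y)$ are $\sqrt{\mu_j}M_je^{ik_j\cdot u}$, and $\sum\mu_jM_j^2(1+K_j)\le C\kappa$. Define
$$\zeta^*(u)=\sup_z\big[\zeta(u+z)-\epsilon|z|^2\big].$$
For fixed $u$, this is a $C\sqrt\kappa$-Lipschitz function of $n^\perp$. Comparison with a linear process by (SF) bounds its Gaussian mean by $\sum\mu_jM_j^2K_j/(4\epsilon)$.

Let $\hat s=E'[s|y]$. Then $\zeta(\xi)\le\zeta^*(u_0+\hat s)+\epsilon|s-\hat s|^2$, and $u_0+\hat s$ is a function of $(Z,y)$. By (T) and (I),
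$$E'\zeta(\xi)\le C_\epsilon\kappa+C\sqrt{\kappa S_2}+2\epsilon\sigma^2I\le C\epsilon S+C_\epsilon\kappa. \tag{B10}$$

Insert (B8)–(B10) into (B6), and use $\sqrt{2S_1}X_1+\sqrt{2S_2}X_2\le\sqrt{2S}\,X$. The result is
$$\tfrac12X^2\le\sqrt{2S}\,X+C\epsilon(X^2+S)+C_\epsilon\kappa .$$
Since $\sqrt{2S}\,X\le X^2/4+2S$, we obtain $X^2\le(8+C\epsilon)S+C_\epsilon\kappa$. Because $2\sigma^2>8$, a small enough $\epsilon=\epsilon(\delta)$ proves (B7).

*Step 2: the noise-free likelihood limits the information.* Put $w=\kappa+\tilde\psi$ and
$$R=(2\pi\sigma^2)^{-D/2}\int_{\mathcal D}w\,e^{-d^2/2\sigma^2}du .$$
We have
$$e^{-d^2/2\sigma^2}\le e^{-|u|^2/2\sigma^2}+\frac{\psi}{2\sigma^2}e^{-d^2/2\sigma^2}.$$
With $F=F(\rho/\sigma)$, this gives
$$R\le\kappa(1+F/2)+\sigma^2F\le C\mathcal E(\rho/\sigma).$$

The function $R^{-1}(2\pi\sigma^2)^{-D/2}we^{-d^2/2\sigma^2}$ is a probability density on $\mathcal D$. In the circular case, extend it to $\mathbb R^D$ by giving the $j$th translate of $\mathcal D$ the weight $2^{-|j|}/3$. The translate containing $y$ has $|j|\le1+|Y^1|$.

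The differential entropy of $y$ is $I+\frac D2\log(2\pi e\sigma^2)$. It is at most the cross entropy of $y$ against this density. By (B3), the terms proportional to $D$ cancel, leaving
$$I+E'\log w(y)\le\log R+\frac{E'd(s)^2}{2\sigma^2}+C .$$
By (B1), $w(s)\le Cw(y)(1+\psi(Y)/\kappa)$. By (B3), $E\log(1+\psi(Y)/\kappa)\le C$. Combining these with (B7), and discarding $(1-\vartheta)I\ge0$, we obtain
$$E'\log w(s)\le\log(CR)+\vartheta\Lambda. \tag{B11}$$

*Step 3: conclusion.* Apply (B11) to $\Omega=\{w(s)>z\}$, whenever this event has positive probability. It gives
$$\Pr(w(s)>z)\le(CR/z)^{1/\vartheta}.$$
Since $\vartheta<1$, integration over $z$ yields $\kappa+E\psi(s)=Ew(s)\le CR$.

Finally, take $\Omega$ to be the whole sample space. By (I),
$$2\sigma^2I\le E|s|^2=Ed(s)^2+E\psi(s).$$
Then (B7) gives $(1-\vartheta)Ed(s)^2\le E\psi(s)+C\kappa$, so $E|s|^2\le CR$. Since $|[\xi-Z]|\le|s|+\chi$, we conclude that
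$$\Delta(\hat\theta)\le2E|s|^2+2E\chi^2\le C\mathcal E(\rho/\sigma).\qquad∎$$
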